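# On the resolution of leak localization in pipe networks with sensors of finite accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many positions of a single leak can be told apart by sensors of finite accuracy. We assume steady states, a known hydraulic model, no consumption and an unknown leak law, and any state within the sensor ranges may be used. Head and flow are measured at an inlet and an outlet, and head at $k$ further gauges, all with accuracy $\delta$ relative to range. If the head loss is linear, no network has more than $O((k+2)\log(k+2)/\delta^2)$ distinguishable positions. If the pipes share any nonlinear, locally Lipschitz head loss law, the best network of treewidth at most $w$ has $N$ such positions, where $\log N$ is of order $\log k+\min(k,w)\,\delta^{-\nu}$ for $k\ge1$, $w\ge5$ and small $\delta$. Here $\nu=1$ for power laws and $\nu=2$ for all other laws. Nonlinearity can thus reduce the number of gauges from nearly linear to logarithmic in $N$, but only in networks of large treewidth. The networks attaining the bound are specially designed and contain very thin auxiliary pipes, which are not leak candidates.

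## 1. Introduction

Leaking pipes waste treated water and damage the ground around them, and finding the leak is often the expensive part of the repair. Utilities therefore install pressure and flow sensors and compare the readings with a hydraulic model. This inverse problem goes back to Pudar and Liggett [1], and it is commonly solved with sensitivity matrices [2] or by model falsification [3]. There are also methods for placing sensors under uncertainty [3,4]. Ambiguity nevertheless remains common. In a recent study of four networks with about 5% pressure coverage, between 41% and 79% of the detectable faults could be confused with a fault elsewhere [5].

The theory of leak localization asks which network structures and how much sensor information make the problem well-posed. Lindström et al. [6] treat single pipes and trees. Molnö and Sandberg [7] treat parallel pipes with head and flow sensors at both ends. They show that one data point leaves one candidate per pipe, and that further states can isolate the leak if the head loss is nonlinear. Identical pipes and linear pipes cannot be separated. Their measurements are exact, and they name the effect of uncertainty as the next question.

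Uncertainty changes the nature of the problem. One exact reading can carry unlimited information, whereas a real reading carries a few bits. It is therefore not clear from [7] how much nonlinearity is worth, or how many sensors it can replace. In this paper, we answer this question for a single leak, in the steady-state model of [7] extended to arbitrary networks. We use $k$ extra pressure gauges and sensor accuracy $\delta$, and we count the leak positions that can be distinguished from each other. We make the following contributions:

1) For every nonlinear, locally Lipschitz head loss law, $k\ge1$, $w\ge5$ and small $\delta$, we construct a network of treewidth at most $w$ with $\exp(c\min(k,w)\delta^{-\nu})$ distinguishable positions (Theorem 1). Here $\nu=1$ for power laws and $\nu=2$ otherwise.

2) For power laws with exponent $\alpha>1$, the four sensors of [7] alone distinguish $\exp(c\,\delta^{-\alpha/(\alpha+1)})$ positions in a suitable network (Theorem 2).

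3) *Every* linear network has at most $O((k+2)\log(k+2)/\delta^2)$ distinguishable positions, whatever its size and topology (Theorem 3).

4) We prove an upper bound for every network in terms of its treewidth (Theorem 4). Under the assumptions of 1), this determines the best resolution $N$ up to constant factors in the exponent (Theorem 5):
$$\log N\asymp\log k+\min(k,w)\,\delta^{-\nu}.$$

Several of our tools have precedents. Scellier and Mishra [8] approximate functions by weakly coupled layers of resistors, diodes and amplifiers, and van Waarde et al. [9] study networks of monotone elements. Our auxiliary networks use the weak coupling of [8]. The convexity step in Lemma 3 is modeled on the description of contractive sets in $\ell_p$ by Davis and Enflo [10]. We prove the auxiliary statements in the form we need and do not count them among the contributions. The upper bounds draw on metric entropy [11], a standard splitting of tree decompositions [12], and the idea of charging disjoint regions of a graph embedding to its energy [13].

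Section 2 gives the model and the problem. Section 3 collects preliminary results. Section 4 constructs networks of high resolution. Section 5 proves the two limits and combines them with the construction.

## 2. Network model and leak resolution problem

A *network* is a finite connected multigraph of pipes, with two distinguished junctions called the inlet and the outlet. We write $\Gamma$ for the set of all points on its pipes. Each pipe $e$ has a head loss function $U_e$ that is continuous, odd, strictly increasing and unbounded. A section of relative length $x$ carrying the flow $q$ loses the head $xU_e(q)$.

The network is *of type $U$* if
$$U_e(q)=L_e\,U(q/A_e)$$
for some lengths $L_e>0$ and widths $A_e>0$. We write $\varphi=U^{-1}$. We call $U$ a *power law* if it is a multiple of $\operatorname{sgn}(q)|q|^\alpha$ with $\alpha>0$. The quadratic and Hazen–Williams laws are power laws, while the law $q|q|+q$ used in [7] is not. For nonlinear $U$ we set
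$$\nu=1\ \text{ if $U$ is a power law},\qquad \nu=2\ \text{ otherwise}.$$

A *leak position* is a point $v\in\Gamma$ other than the inlet and the outlet. A *state with a leak at $v$* consists of heads and flows that obey the pipe laws and conserve mass everywhere except at the inlet, the outlet and $v$. The leak flow is $\ell=q_{\rm in}-q_{\rm out}$.

Head and flow are measured at the inlet and the outlet. Head is also measured at $k\ge0$ other junctions, the *gauges*. There are thus $K=k+2$ *sensor junctions*. We scale heads so that the head sensors have the range $[0,1]$. The flow meters have ranges $Q_{\rm in},Q_{\rm out}>0$. The *data point* of a state is
$$\big(h_{\rm in},\,h_{\rm out},\,h_1,\dots,h_k,\,q_{\rm in}/Q_{\rm in},\,q_{\rm out}/Q_{\rm out}\big),$$
and distances between data points are taken in the maximum norm.

Let $Z_v$ be the set of data points of all states with a leak at $v$, with no restriction on $\ell$. This is the zero set of the residual in [7]. A state is *admissible* if $\ell\ge0$, all heads lie in $[0,1]$, $|q_{\rm in}|\le Q_{\rm in}$ and $|q_{\rm out}|\le Q_{\rm out}$.

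**Definition 1.** Let $0<\delta<1/2$. A set $S$ of leak positions is *$\delta$-resolved* if, for all distinct $v,v'\in S$, some admissible state with a leak at $v$ has its data point at distance greater than $\delta$ from $Z_{v'}$.

**Remark 1.** If the sensor errors are at most $\delta/2$, such a state refutes $v'$ whatever leak flow is attributed to $v'$. No leak law is assumed, so the confusion flows of [7] are accounted for. As in Section 4 of [7], the head difference and the inflow are treated as free variables. Knowing the model and having all admissible states available are favorable assumptions, so our upper bounds remain valid without them.

We measure network structure by treewidth. A *tree decomposition* is a tree whose nodes carry sets of junctions, called bags. The two ends of each pipe must share a bag, and the bags containing any given junction must form a subtree. The *treewidth* is the least $w$ for which there is a decomposition with bags of size at most $w+1$. Trees have treewidth 1, and series-parallel networks have treewidth at most 2.

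**Problem 1.** Determine $N_U(k,w,\delta)$, the supremum of the sizes of $\delta$-resolved sets, taken over all networks of type $U$ with treewidth at most $w\le\infty$ and at most $k$ gauges, and over all meter ranges.

## 3. Preliminary results on pipe junctions

We first recall the comparison principle, which is classical [14].

**Lemma 1.** Let $B\subset\Gamma$ be finite and nonempty.

1) For any heads prescribed on $B$, there is a unique state that conserves mass outside $B$.

2) If two states conserve mass on a component of $\Gamma\setminus B$, their head difference on that component lies between its minimum and its maximum over $B$.

*Proof.* Regard the points of $B$ as junctions. The mass balances are the optimality conditions of a strictly convex, coercive function of the remaining heads, which gives 1).

For 2), suppose the head difference is maximal at a junction of the component. The flow differences leaving that junction are nonnegative and sum to zero, so they all vanish. The maximum is then attained at all its neighbors, and eventually on $B$. The minimum is treated in the same way. ∎

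Comparison with a constant state shows that heads lie between their extreme values on $B$.

Now fix $U$. Join a new junction, by equal pipes of length $L$, to $r\in\{2,3\}$ points with heads $x_1,\dots,x_r$. Its head $z$ solves
$$\sum_{i=1}^r\varphi\big((x_i-z)/L\big)=0.\tag{1}$$
We call the map $x\mapsto z$ a *gate*. For $r=2$ it is the average. For $r=3$ we denote it by $g_L$ and put $g=g_1$, so that $g_L(x)=Lg(x/L)$.

A *formula* is an input variable, or a gate applied to formulas. Every formula is nondecreasing, is odd, and commutes with adding a constant to all inputs. It is therefore 1-Lipschitz in the maximum norm.

The scaling symmetries of $U$ form the multiplicative group
$$\Lambda=\{\lambda\ne0:\ \text{for some }\mu,\ U(\mu q)=\lambda U(q)\text{ for all }q\}.$$

**Lemma 2.**

1) If $\lambda\neq0$ and $g(\lambda x)=\lambda g(x)$ for all $x$, then $\lambda\in\Lambda$.

2) If $g$ is additive, then $U$ is linear.

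3) If $U$ is not a power law, then $\Lambda\cap(\lambda_0,1)=\emptyset$ for some $\lambda_0\in(0,1)$.

*Proof.* By (1), $g\big(U(p),U(q),-U(p+q)\big)=0$ for all $p,q$.

1) The same holds with all arguments multiplied by $\lambda$. Hence $q\mapsto\varphi(\lambda U(q))$ is additive. It is continuous, so it equals $\mu q$ for some $\mu$.

2) An additive symmetric function with $g(t,t,t)=t$ is the mean. Thus $U(p)+U(q)=U(p+q)$.

3) The number $\mu=\varphi(\lambda U(1))$ depends continuously on $\lambda$, so $\Lambda\cap(0,\infty)$ is a closed subgroup of $(0,\infty)$. If it accumulates at 1, it is all of $(0,\infty)$. In that case $U(\mu q)U(1)=U(\mu)U(q)$ for all $\mu,q>0$, and $U$ is a power law. ∎

**Lemma 3.** Let $U$ be nonlinear, $x^1,\dots,x^m\in\mathbb R^n$ and $y\in\mathbb R^m$. Suppose that for all $a,b$ and all $\lambda\in\Lambda\cup\{0\}$,
$$\min_i\,(x^a_i-\lambda x^b_i)\le y_a-\lambda y_b\le\max_i\,(x^a_i-\lambda x^b_i).\tag{2}$$
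Then for each $\varepsilon>0$ there is a formula $f$ with $|f(x^a)-y_a|<\varepsilon$ for all $a$.

*Proof.* Let $V\subset\mathbb R^m$ be the closure of the set of vectors $(f(x^a))_a$, where $f$ ranges over all formulas. It is compact and contains the points $\xi_i=(x_i^a)_a$. It is invariant under all gates applied coordinatewise, and in particular it is convex. Gates are 1-Lipschitz, so the convex body $V'=V+[-\varepsilon/2,\varepsilon/2]^m$ is invariant too. It suffices to show that $y\in V'$.

A convex body is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique [15, Theorem 18.8]. Let $p$ be such a point of $V'$, with outer normal $\zeta$.

Since $g(cx)=c\,g_{1/c}(x)$, each set $c(V'-p)$ with $c>0$ is invariant under $g$. These sets increase with $c$, and the closure of their union is the half-space $\{z:\zeta\cdot z\le0\}$. This half-space is therefore invariant. Since $g$ is odd, so is the opposite half-space, and hence so is the hyperplane $\zeta^\perp$. In other words, for $X_1,\dots,X_m\in\mathbb R^3$,
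$$\sum_a\zeta_aX_a=0\quad\Longrightarrow\quad\sum_a\zeta_a\,g(X_a)=0.$$

If $\zeta_a,\zeta_b\ne0$ with $a\neq b$, take all the other $X$'s to be zero. This gives $g(\lambda X)=\lambda g(X)$ for $\lambda=-\zeta_b/\zeta_a$, so $\lambda\in\Lambda$. If a third coordinate $\zeta_c$ were nonzero, then with $\lambda'=-\zeta_c/\zeta_a$ we would get
$$g(\lambda X+\lambda'X')=\lambda g(X)+\lambda'g(X')=g(\lambda X)+g(\lambda'X').$$
Then $U$ would be linear, by Lemma 2.

Hence $\zeta\cdot z$ is a multiple of $z_a-\lambda z_b$ for some $\lambda\in\Lambda\cup\{0\}$. By (2), $\zeta\cdot y\le\max_i\zeta\cdot\xi_i\le\zeta\cdot p$. Thus $y\in V'$. ∎

**Remark 2.** The median of three numbers is nondecreasing and commutes with all real affine maps, so its values satisfy (2). Apply Lemma 3 on a fine finite grid and use the Lipschitz property. It follows that, for nonlinear $U$, formulas approximate the median uniformly on bounded sets.

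A *circuit* is a list of $n$ gates whose inputs are earlier gates or *taps*, that is, junctions of a given network. Its *pilot network* has one new junction per gate. The pipes from gate $j$ to its inputs have the length required by that gate and the width $\tau^j$. We also allow extra pipes of width $\tau^{n+1}$ from gate junctions to taps.

**Lemma 4.** Suppose that the tap heads lie in a fixed bounded set and that the pilot network does not leak. As $\tau\to0$, all pilot flows tend to zero, and the head at each gate junction tends to the value that the circuit computes from the tap heads. Both limits are uniform.

*Proof.* By Lemma 1, all pilot heads are bounded, so a pipe of width $\tau^j$ carries the flow $O(\tau^j)$. The mass balance at gate $j$, divided by $\tau^j$, is (1) with $O(\tau)$ on the right-hand side. By compactness, the head there differs by $o(1)$ from the gate applied to the actual input heads. Gates are 1-Lipschitz, so the claim follows by induction on $j$. ∎

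## 4. Sufficient conditions for high resolution

Both constructions start from $N$ dead-end pipes with head loss $U$, running from the inlet to junctions $v_1,\dots,v_N$. We attach a pilot network whose taps are the inlet, the outlet and the $v_i$. We take $Q_{\rm in}=2\varphi(1)$ and $Q_{\rm out}\le2\varphi(1)$.

The *drop* at a point is $h_{\rm in}$ minus the head there. Formulas act on drops exactly as they act on heads. For $d\in[1/2,1]$ and $u\in[0,1]$, let $\mathcal S(i,d,u)$ be the state with a leak at $v_i$ and with heads $1$, $1-u$ and $1-d$ at the inlet, the outlet and $v_i$. We list the tap drops in the order inlet, outlet, $v_1,\dots,v_N$, and write $e_i$ for the unit vectors of $\mathbb R^N$.

**Lemma 5.** Let $U$ be locally Lipschitz on $(0,\infty)$. There are $C_1,\delta_1>0$, depending only on $U$, such that the following holds for $\delta\le\delta_1$, any fixed circuit and all sufficiently small $\tau$.

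1) The state $\mathcal S(i,d,u)$ is admissible provided that $|q_{\rm out}|\le Q_{\rm out}$. Its tap drops tend to $(0,u,de_i)$ as $\tau\to0$.

2) If a state with a leak at $v_{i'}$ has its data point within $\delta$ of that of $\mathcal S(i,d,u)$, then its tap drops are within $C_1\delta$ of $(0,u,de_{i'})$.

*Proof.* 1) All heads lie in $[0,1]$, so the pilot flows tend to zero. Hence $q_{\rm in}$ and $\ell$ tend to $\varphi(d)$, and the drops at the intact dead ends tend to zero.

2) Use primes for the second state. We have $|u'-u|\le2\delta$ and $|\ell'-\ell|\le4\varphi(1)\delta$. For small $\delta_1$, the flow $\ell'$ is therefore positive and bounded.

Since $\ell'>0$, the head at $v_{i'}$ does not exceed both terminal heads. If it lies below both, it is the minimum head. Every incident pipe then delivers water to $v_{i'}$, so $\varphi(d')\le\ell'$. In all cases the heads are bounded independently of $\tau$.

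By Lemma 4, $\ell'=\varphi(d')+o(1)$, and the drops at the other dead ends are $o(1)$. Finally, $U$ is Lipschitz on $[\varphi(1/2)/2,\,2\varphi(1)]$, which gives $|d'-d|\le C\delta+o(1)$. ∎

### 4.1 Networks with gauges

The idea is to let the state act as an address. In each of many test states, each gauge reports one bit of the leak's identity.

**Theorem 1.** Let $U$ be nonlinear and locally Lipschitz on $(0,\infty)$. There are $c,\delta_0>0$, depending only on $U$, such that for $k\ge1$, $w\ge5$ and $\delta\le\delta_0$,
$$\log N_U(k,w,\delta)\ge c\,\min(k,w)\,\delta^{-\nu}.$$

*Proof.* Put $\sigma=8(C_1+5)\delta$, and take $\delta_0\le\delta_1$ so small that $\sigma\le1/6$.

*Step 1: test states.* We choose a set $P\subset[1/2,1]^2$ of pairs $(d,u)$, with $|P|\ge c\,\delta^{-\nu}$, such that
$$\|p-\lambda p'\|_\infty\ge\sigma\quad\text{for distinct }p,p'\in P\text{ and }\lambda\in\Lambda\cup\{0\},\ |\lambda|\le1.\tag{3}$$

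For a power law, take $d=1$ and values of $u$ spaced $2\sigma$ apart. A violation of (3) would give $|u-u'|\le|u-\lambda u'|+|1-\lambda|<2\sigma$.

Otherwise, let $b=(1-\lambda_0)/2$, with $\lambda_0$ from Lemma 2, and decrease $\delta_0$ so that $\sigma\le b$. Take a grid of mesh $\sigma$ in $[1-b,1]^2$. Then (3) is clear for $\lambda=1$. For $\lambda\le\lambda_0$ we have $d-\lambda d'\ge1-b-\lambda_0=b\ge\sigma$.

*Step 2: storing bits.* Let $P_0=\{(0,u):(d,u)\in P\}$. Given $\beta:P\to\{0,1\}$, put $\eta=\sigma\beta/8$ on $P$ and $\eta=0$ on $P_0$. We claim that the assignment
$$F_\beta(0,u,d)=\frac{u+d}{4}+\eta(d,u),\qquad(d,u)\in P\cup P_0,$$
satisfies (2).

Fix $p,p'\in P\cup P_0$ and $\lambda$, and write $p-\lambda p'=(D,E)$. The interval in (2) is spanned by $0$, $D$ and $E$. The number $(D+E)/4$ is a convex combination of these three with all weights at least $1/4$. It therefore lies at least $\|p-\lambda p'\|_\infty/4$ from both ends of the interval. So it suffices to show that
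$$|\eta(p)-\lambda\eta(p')|\le\tfrac14\|p-\lambda p'\|_\infty.\tag{4}$$
By exchanging $p$ with $p'$ and $\lambda$ with $1/\lambda$, we may assume $|\lambda|\le1$.

If $p,p'\in P_0$, the left side of (4) vanishes. If $p=p'\in P$, the left side is at most $|1-\lambda|\sigma/8$ and the right side is at least $|1-\lambda|/8$. In the remaining cases the left side is at most $\sigma/4$, and we check that $\|p-\lambda p'\|_\infty\ge\sigma$:

- For distinct $p,p'\in P$, this is (3).
- For $p\in P$ and $p'\in P_0$, the first coordinate is at least $1/2$.
- For $p\in P_0$ and $p'\in P$, the norm is at least $\max(|\lambda|/2,\ 1/2-|\lambda|)\ge1/6$.

This proves the claim. By Lemma 3, formulas approximate $F_\beta$.

*Step 3: the network.* Let $m=\min(k,w-3)$ and $N=2^{m|P|}$. Give each $v_i$ its own list $(\beta_{i1},\dots,\beta_{im})$ of maps $P\to\{0,1\}$. With $d_i$ the drop at $v_i$, define for $j=1,\dots,m$
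$$z_{0j}=u/4,\qquad z_{ij}=\operatorname{med}\big(z_{i-1,j},\ F_{\beta_{ij}}(0,u,d_i),\ u\big).$$
Suppose the tap drops are $(0,u,de_i)$ with $(d,u)\in P$. Since $u/4\le F_\beta(0,u,d)\le u$, the $j$th chain stays at $u/4$ before step $i$, changes at step $i$, and is constant afterwards. Its final value is
$$y_{ij}(d,u)=\frac{u+d}4+\frac\sigma8\,\beta_{ij}(d,u).$$

Obtain $z_{0j}$ by averaging twice. Replace each later step by a formula in the inlet, the outlet, $v_i$ and $z_{i-1,j}$, using Step 2 and Remark 2. Errors at most add along a chain, so we can make the final values accurate to $\delta/2$ on all these inputs. Build each formula as a separate tree of gates with its own output junction. Attach the pilot network, place gauge $j$ at $z_{Nj}$, and set $Q_{\rm out}=2\varphi(1)$.

*Step 4: treewidth.* Run through the steps $(i,j)$ in lexicographic order. For each step, form a bag from the inlet, the outlet, $v_i$, the $m$ current chain junctions and the new junction $z_{ij}$. These bags have size $m+4$ and form a path.

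For each other gate of step $(i,j)$, form a bag from that gate, its parent, the inlet, the outlet, $v_i$ and $z_{i-1,j}$. Hang these bags from the bag of the step, following the formula tree. The gates that give $z_{0j}$ are handled in the same way. The treewidth is at most $\max(m+3,5)\le w$.

*Step 5: resolution.* Let $i\ne i'$, and choose $j$ and $(d,u)\in P$ with $\beta_{ij}(d,u)\ne\beta_{i'j}(d,u)$. For small $\tau$, the state $\mathcal S(i,d,u)$ is admissible, and its drop at gauge $j$ is within $\delta$ of $y_{ij}(d,u)$.

Suppose that a state with a leak at $v_{i'}$ had its data point within $\delta$ of this one. The circuit is 1-Lipschitz, so by Lemmas 4 and 5 its drop at gauge $j$ would be within $(C_1+1)\delta$ of $y_{i'j}(d,u)$. The two gauge drops differ by at most $2\delta$. Hence $\sigma/8\le(C_1+4)\delta$, contrary to the choice of $\sigma$.

The set $Z_{v_{i'}}$ is closed, since the data point depends continuously and properly on the three prescribed heads. The distance to it is therefore greater than $\delta$. Thus $\{v_1,\dots,v_N\}$ is $\delta$-resolved. Since $m\ge\frac25\min(k,w)$, the theorem follows. ∎

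**Remark 3.** If $P$ is a single point, the construction resolves $2^m$ positions from a single data point. Exponential growth in the number of gauges therefore requires no experiments. The additional states supply the factor $\delta^{-\nu}$.

**Example 1.** Consider the $n$ parallel pipes of [7] with arbitrary head loss functions, including the identical and linear cases that are ill-posed there. Put $\bar h=(h_{\rm in}+h_{\rm out})/2$ and fix $\kappa>0$. Consider states with heads in $[0,1]$ and $h_{\rm in}-h_{\rm out}\ge2\kappa$, in which the midpoint of the leaking pipe has head at most $\bar h-\kappa$.

Tap the midpoints with pilot pipes of any nonlinear type. The midpoint head $H_i$ of an intact pipe is $\bar h+o(1)$, whatever its head loss function. For gauge $j$, start from $z=\bar h$. For every pipe $i$ such that the $j$th binary digit of $i-1$ is one, replace $z$ by
$$\operatorname{med}(z,H_i,h_{\rm out})=\max\big(h_{\rm out},\min(z,H_i)\big).$$
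Up to an arbitrarily small error, gauge $j$ reads $\bar h$ if that digit of the leaking pipe is zero, and at most $\bar h-\kappa$ if it is one. So $\lceil\log_2n\rceil$ gauges isolate the leaking pipe from one data point, provided the head errors are below $\kappa/5$. The required accuracy does not depend on $n$.

### 4.2 Networks with inlet and outlet sensors only

Without gauges, the outlet must both supply the address and report the bit.

**Theorem 2.** Let $U(q)=\operatorname{sgn}(q)|q|^\alpha$ with $\alpha>1$. There are $c,\delta_0>0$ such that for $\delta\le\delta_0$,
$$\log N_U(0,\infty,\delta)\ge c\,\delta^{-\alpha/(\alpha+1)}.$$

*Proof.* Put $\gamma=1/\alpha$, so that $\varphi(t)=\operatorname{sgn}(t)|t|^\gamma$. Let $N=2^M$, and give each $v_i$ its own string of bits $b_{i1},\dots,b_{iM}$. With $\sigma=c_0/M$ and $c_0\le1/8$ to be chosen, put
$$y_{ij}=\frac j{4M}+\sigma b_{ij}\in[0,\tfrac12].$$

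For fixed $j$, the assignment $(0,e_i)\mapsto y_{ij}$ satisfies (2). Indeed, for $i\ne i'$ the number $y_{ij}-\lambda y_{i'j}$ is a convex combination of $1$, $-\lambda$ and $0$, and the case $i=i'$ is clear. Choose formulas in the inlet and the $v_i$ that realize these $M$ assignments to within $\delta$.

Join the $M$ output junctions to the outlet by pipes of length 1 and width $A=\tau^{n+1}$, and set $Q_{\rm out}=MA$. Then $|q_{\rm out}|\le Q_{\rm out}$ whenever the heads lie in $[0,1]$. In the state $\mathcal S(i,1,u)$, the normalized outflow is
$$F_i(u)=\frac1M\sum_{j=1}^M\varphi(u-y_{ij}),$$
except that each argument of $\varphi$ is perturbed by $O(\delta)$. By Lemmas 4 and 5, any state with a leak at $v_{i'}$ and a data point within $\delta$ has the normalized outflow $F_{i'}(u)$, again with arguments perturbed by $O(\delta)$.

*The effect of the perturbations.* Let each argument change by at most $\eta\le1/(16M)$. The points $y_{i1},\dots,y_{iM}$ are at least $1/(8M)$ apart. At most two of them are closer than $1/(8M)$ to $u$, and each of these changes the sum by at most $2\eta^\gamma$. Among the others, the $r$th on either side changes the sum by at most $\eta\,(r/(16M))^{\gamma-1}$. Summing over $r\le M$, the total change in $F_i(u)$ is
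$$O(\eta+\eta^\gamma/M).\tag{5}$$

*The separation.* With $\chi(t)=\varphi(t)-\varphi(t-\sigma)$, we have
$$M(F_i-F_{i'})(u)=\sum_j(b_{i'j}-b_{ij})\,\chi\Big(u-\frac j{4M}\Big).$$
Choose $j$ with $b_{ij}\ne b_{i'j}$, and move $u$ from $j/(4M)$ to $j/(4M)+\sigma/2$. The $j$th term changes by $(2^{1-\gamma}-1)\sigma^\gamma$ in absolute value. By the bound $|\varphi''(t)|\le|t|^{\gamma-2}$, each of the terms $j\pm r$ changes by at most $\sigma^2(r/(8M))^{\gamma-2}$. These other terms together change by at most
$$2(8c_0)^{2-\gamma}\sigma^\gamma\sum_{r\ge1}r^{\gamma-2}.$$
The series converges because $\gamma<1$. Fix $c_0$ so that this is at most half the change in the $j$th term. At one of the two values of $u$, we then have $|F_i(u)-F_{i'}(u)|\ge c_1M^{-1-\gamma}$, with $c_1>0$ depending only on $\alpha$.

Take $M=\lfloor(c_2/\delta)^{1/(1+\gamma)}\rfloor$, so that $\delta\le c_2M^{-1-\gamma}$. By (5), the perturbations contribute $O(c_2^\gamma M^{-1-\gamma})$. For small $c_2$, the two normalized outflows differ by more than $\delta$, which is a contradiction. Hence the $v_i$ are $\delta$-resolved, and $1/(1+\gamma)=\alpha/(\alpha+1)$. ∎

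## 5. Two limits and the resolution law

We first turn the flow meters into head sensors. Attach auxiliary linear pipes of conductances $Q_{\rm in}$ and $Q_{\rm out}$ to the inlet and the outlet. Every state extends uniquely to these pipes, and the heads at their free ends are
$$t_1=h_{\rm in}+q_{\rm in}/Q_{\rm in},\qquad t_2=h_{\rm out}-q_{\rm out}/Q_{\rm out}.\tag{6}$$
For two states with the same $t=(t_1,t_2)$, the distance between the data points is the largest head difference at the $K$ sensor junctions.

### 5.1 Linear head loss

Counting the possible readings only bounds the resolution by a quantity exponential in $K$. For linear networks, the true bound is nearly linear in $K$.

**Theorem 3.** If all head loss functions are linear, then every $\delta$-resolved set $S$ satisfies
$$|S|\le K+\frac{256\,K\log K}{\delta^2}.$$

*Proof.* Assume $|S|\ge2$. Parametrize each pipe by resistance, and put
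$$\mathcal E(f,f_1)=\int_\Gamma f'f_1'+Q_{\rm in}(ff_1)({\rm in})+Q_{\rm out}(ff_1)({\rm out}).$$
Let $G$ be the Green function, defined by $\mathcal E(G(x,\cdot),f)=f(x)$. It is symmetric and positive. With $R_v=G(v,v)$, we have $G(x,v)\le R_v$ by Lemma 1, and $f(v)^2\le R_v\,\mathcal E(f,f)$ by the Cauchy–Schwarz inequality.

Let $\Phi(x)\in\mathbb R^K$ have the coordinates $\Phi_s(x)=G(s,x)$, one for each sensor junction $s$. For fixed $t$, a leak flow $\ell$ at $v$ lowers the sensor heads by $\ell\Phi(v)$ and the head at $v$ by $\ell R_v$.

*Step 1: disjoint cones.* In an admissible state, $t_1,t_2\le2$ and the head at $v$ is nonnegative, so $\ell R_v\le2$. Compare such a state with the state that has the same $t$ and the leak flow $\lambda\ell$ at $v'$. For distinct $v,v'\in S$, Definition 1 gives
$$\|\Phi(v)-\lambda\Phi(v')\|_\infty>\delta R_v/2\quad\text{for all }\lambda\in\mathbb R.$$
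Put
$$m_v=\|\Phi(v)\|_\infty\le R_v,\qquad\theta_v=\Phi(v)/m_v,\qquad r_v=\frac{\delta R_v}{8m_v}.$$
Then $\|\theta_v-\lambda\theta_{v'}\|_\infty>4r_v$ for all $\lambda$. The choice $\lambda=0$ shows that $r_v<1/4$.

Write $y\in\mathbb R^K$ as $a_v(y)\theta_v+b_v(y)$ with $b_v(y)\perp\theta_v$, and define the open convex cone
$$C_v=\{y:\|b_v(y)\|_2<r_v\,a_v(y)\}.$$
On $C_v$ we have $3/4<\|y\|_\infty/a_v(y)<5/4$.

These cones are disjoint. Indeed, suppose that $y\in C_v\cap C_{v'}$ with $r_{v'}\le r_v$. Then $\lambda=a_{v'}(y)/a_v(y)<5/3$, and
$$\|\theta_v-\lambda\theta_{v'}\|_\infty=\Big\|\lambda\frac{b_{v'}(y)}{a_{v'}(y)}-\frac{b_v(y)}{a_v(y)}\Big\|_\infty<\tfrac83r_v,$$
a contradiction. The sets $\Omega_v=\Phi^{-1}(C_v)\subset\Gamma$ are therefore disjoint, and at most $K$ of them contain a sensor junction.

*Step 2: an entropy budget.* Put $\Sigma=\sum_s\Phi_s$ and $W=\Phi'-(\Sigma'/\Sigma)\Phi$, and let
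$$J=\sum_s\frac{W_s^2}{\Phi_s}=\sum_s\Phi_s'\Big(\log\frac{\Phi_s}{\Sigma}\Big)'.$$
The defining property of $G$ gives
$$\sum_s\mathcal E\Big(\Phi_s,\log\frac{\Phi_s}\Sigma\Big)=\sum_s\log\frac{\Phi_s(s)}{\Sigma(s)}\le0.$$
At the inlet and the outlet we use the entropy bound $-\sum_s\Phi_s\log(\Phi_s/\Sigma)\le\Sigma\log K$. This yields
$$\int_\Gamma J\le\big(Q_{\rm in}\Sigma({\rm in})+Q_{\rm out}\Sigma({\rm out})\big)\log K=\mathcal E(\Sigma,1)\log K=K\log K.\tag{7}$$

*Step 3: the cost of one position.* Fix $v\in S$ such that $\Omega_v$ contains no sensor junction. Write $r=r_v$, $a=a_v(\Phi)$, $b=b_v(\Phi)$ and $\rho=b/a$. Define
$$f=r^2a-\|b\|_2^2/a\ \text{ on }\Omega_v,\qquad f=0\ \text{ elsewhere}.$$
This function is continuous and nonnegative, vanishes at the inlet and the outlet, and has $f(v)=r^2m_v$.

Along each pipe, $a$ and $b$ are affine. On $\Omega_v$ we therefore have
$$-f''=\frac{2\|b'-\rho a'\|_2^2}{a}=\frac{2\|b_v(W)-\rho\,a_v(W)\|_2^2}{a}\le\frac{2(1+r)^2\|W\|_2^2}{a}.$$
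The inequality uses $\|\rho\|_2<r$ and $|a_v(W)|\le\|W\|_2$, which holds because $\|\theta_v\|_2\ge1$. Also $\|W\|_2^2\le\|\Phi\|_\infty J\le(1+r)aJ$. Since $r<1/4$, we obtain $0\le-f''\le4J$ on $\Omega_v$.

At each junction in $\Omega_v$, the outward derivatives of $\Phi$ sum to zero. By the chain rule, so do those of $f$. Integration by parts against $\bar f=\min(f,f(v))$ now gives
$$\frac{f(v)^2}{R_v}\le\mathcal E(\bar f,\bar f)=\int_{\Omega_v}f'\bar f'=-\int_{\Omega_v}f''\bar f\le4f(v)\int_{\Omega_v}J.$$
Hence
$$\int_{\Omega_v}J\ge\frac{r^2m_v}{4R_v}=\frac{\delta^2R_v}{256\,m_v}\ge\frac{\delta^2}{256}.$$
Sum over these $v$ and use (7). ∎

**Remark 4.** Linearizing a nonlinear network at one operating point, at which all slopes $U_e'$ are finite and positive, gives a linear network. Theorem 3 therefore also limits the resolution of that linearized model, which is the kind of model that underlies sensitivity matrices [2].

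### 5.2 Arbitrary head loss

**Theorem 4.** There is an absolute constant $C$ with the following property. In any network of treewidth at most $w$, with arbitrary head loss functions, every $\delta$-resolved set satisfies
$$|S|\le4K\exp\big(C\min(K,2w+2)\,\delta^{-2}\big).$$
If all pipes follow power laws with a common exponent, then $\delta^{-2}$ can be replaced by $\delta^{-1}$.

*Proof.* *Step 1: separators.* We say that a set $B$ of junctions *screens* $v$ if either $v\in B$, or the component of $\Gamma\setminus B$ containing $v$ has no sensor junction. We find at most $4K$ sets, each of size at most $\min(K,2w+2)$, such that every position is screened by one of them. If $K\le2w+2$, the set of sensor junctions will do.

Otherwise, root a tree decomposition with bags of size at most $w+1$. For each sensor junction, mark one bag containing it, and then close the marked set under lowest common ancestors, as in [12]. At most $2K$ bags are marked. Each component of the unmarked part of the tree has at most one marked neighbor above it. It has at most one below it, since two would have their common ancestor inside the component.

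Let $v$ lie on the pipe $e$, and choose a bag containing both ends of $e$. If this bag is marked, it screens $v$. If not, let $B$ be the union of the marked neighbors of its component. A junction outside $B$ that occurs in this component occurs in no bag outside the component. It is therefore not a sensor junction, and all its neighbors occur in the component too. Hence $B$ screens $v$.

Each set obtained is a marked bag, or the union of a marked bag and its nearest marked ancestor. There are at most $4K$ such sets.

*Step 2: counting responses.* Let $x^v(t)$ be the head function of the state with head 0 at $v$ and heads $t$ at the free ends of the auxiliary pipes. By Lemma 1, its value at each junction is a 1-Lipschitz function of $t$ in the maximum norm, and it vanishes at $t=0$. By (6), every admissible state with a leak at $v$ has the form $c+x^v(t)$, with a constant $c$ and $t\in[-2,2]^2$.

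We use the following result of [11]. The 1-Lipschitz functions bounded by 2 on $[-2,2]^2$ can be split into at most $\exp(C\delta^{-2})$ classes of diameter at most $\delta$ in the supremum norm. On the boundary of the square, $\exp(C\delta^{-1})$ classes suffice.

Suppose $|S|$ exceeds the first bound. Then two positions $v,v'\in S$ are screened by the same set $B$ and fall in the same class at every junction of $B$. For $t\in[-2,2]^2$, the heads $x^v(t)$ and $x^{v'}(t)$ differ by at most $\delta$ on $B$, and they agree at the free ends. Neither leak lies in a component of $\Gamma\setminus B$ that contains a sensor junction. By Lemma 1, the heads differ by at most $\delta$ at all sensor junctions. So every admissible data point of $v$ is within $\delta$ of $Z_{v'}$, a contradiction.

*Step 3: power laws.* Now use the classes on the boundary of the square. Take an admissible state with a leak at $v$, and subtract the leak head $c$. If all the heads are now zero, the state is also a state for $v'$.

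Otherwise, multiply the heads by $\lambda\ge1$ and the flows by $\lambda^{1/\alpha}$. This gives another state of $\Gamma$, whose parameter $t(\lambda)$ from (6) is continuous in $\lambda$. By Lemma 1, $\|t(\lambda)\|_\infty$ bounds all the heads, so it tends to infinity. Hence $\|t(\lambda)\|_\infty=2$ for some $\lambda\ge1$.

At this parameter, Step 2 provides a state with a leak at $v'$ whose data point is within $\delta$. Scale both states back and add $c$. This does not increase any difference between their readings, so we reach the same contradiction. ∎

### 5.3 The resolution law

**Theorem 5.** Let $U$ be locally Lipschitz on $(0,\infty)$. There are $c,C,\delta_0>0$, depending only on $U$, such that the following holds for all $k\ge1$, $5\le w\le\infty$ and $\delta\le\delta_0$.

1) If $U$ is linear, then
$$k\le N_U(k,w,\delta)\le C\,(k+2)\log(k+2)\,\delta^{-2}.$$

2) If $U$ is nonlinear, then
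$$c\big(\log k+\min(k,w)\,\delta^{-\nu}\big)\le\log N_U(k,w,\delta)\le C\big(\log k+\min(k,w)\,\delta^{-\nu}\big),$$
where $\nu=1$ for power laws and $\nu=2$ for all other laws.

*Proof.* The upper bounds are Theorems 3 and 4.

To see that $N_U\ge k$ for every $U$, join the inlet to the outlet by one pipe, attach $k$ dead-end pipes to the inlet, and place a gauge at the end $v_i$ of each. Take a leak at $v_i$ with head 0 there and $h_{\rm in}=h_{\rm out}=1$. For a large enough $Q_{\rm in}$, this state is admissible. With a leak at any other $v_{i'}$, gauge $i$ reads $h_{\rm in}$. The distance between the data points is therefore at least $1/2$.

For nonlinear $U$, take the larger of this lower bound and that of Theorem 1. ∎

**Remark 5.** Fix a small accuracy $\delta$, and ask how many gauges are needed to resolve $N$ positions. Every linear network needs $\Omega(N/\log N)$. Every network of bounded treewidth needs $\Omega(N)$, whatever its head loss functions. With any nonlinear law as in Theorem 5 and unrestricted treewidth, the minimum is $\Theta(\log N)$. Logarithmically many gauges can suffice only if the treewidth is $\Omega(\log N)$.

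## 6. Conclusions

We have determined how many positions of a single leak steady-state sensors of finite accuracy can distinguish in the best possible network. The answer depends on the head loss law only through whether it is linear, a nonlinear power law, or neither. In linear networks, the number of sensors must be nearly proportional to the number of positions. Nonlinear head loss can make the resolution exponential, both in the number of gauges and in the inverse accuracy. Treewidth limits how many gauges can contribute to the exponent.

The upper bounds hold for every network in the model, while the lower bounds are existence results. We give no bound on the size of the pilot networks. Their pipe widths span many orders of magnitude, and their own pipes are not among the resolved positions. They show that the upper bounds cannot be improved in general, and we do not propose them as practical designs.

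Two questions remain open. For the four sensors of [7] alone and $\alpha>1$, Theorems 2 and 4 place $\log N$ between $c\,\delta^{-\alpha/(\alpha+1)}$ and $C\delta^{-1}$, and we have not closed this gap. We also do not know how the resolution grows with $k$ in planar networks, or in networks whose pipes all have comparable size.
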